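\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Back}{\operatorname{Back}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimally Controlling Backlog in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate of online convex optimization with adversarial long-term constraints when the comparator may violate the constraints by up to $P$ on every time interval. For $m$ convex Lipschitz constraints in any dimension, we give an algorithm with regret at most $\sqrt T+1$ whose own violation on every interval is $O((\sqrt T+P^{2/3}T^{1/3})\log(2mT))$. Without costs, this is the constraint satisfaction problem of Sinha and Vaze (2024), for which the best known bound was $O(\sqrt T+P^{1/3}T^{2/3})$. We show that its optimal dimension-free rate is $\Theta(\sqrt T+P^{2/3}T^{1/3})$ for every fixed $m\ge2$, even when $P$ is unknown.

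We also find the dependence on the dimension $d$. Up to logarithms, the minimax value of the larger of regret and violation is $\sqrt T+\min\{P\sqrt d,\,P^{2/3}T^{1/3}\}$. The first term disappears if the learner sees each round's functions before acting.
\end{abstract}

\section{Introduction}

In classical online convex optimization, a learner picks a point $x_t$ from a convex set in each of $T$ rounds and then pays a convex cost $f_t(x_t)$ chosen by an adversary. Its regret is its total cost minus that of the best fixed point. For $1$-Lipschitz costs on the unit ball, the optimal regret is $\sqrt T$ in every dimension $d\ge3$ \citep{zinkevich,abernethy}.

Many applications add long-term constraints. An action may overload a server, drain a battery or exceed a spending allowance, and an excess in one round can be repaid in later rounds. We write $g_t^i(x_t)$ for the excess in constraint $i$, which may be negative. The buffer that the system needs is the largest total excess over an interval of rounds. We call this quantity the \emph{backlog}, since it is the peak length of a queue fed by the excesses. The learner wants small regret and small backlog.

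What is achievable depends on the comparator. If the comparator only satisfies the constraints in total, sublinear regret and sublinear violation are incompatible \citep{mannor}. If it satisfies them in every round, both can be $\widetilde O(\sqrt T)$ \citep{sinha}. The second assumption is strong, because it says that some fixed action needs no buffer at all. A single burst of demand breaks it.

A natural assumption between these two measures the comparator in the same way as the learner: its backlog is at most $P$. \citet{sinha} introduced this model under the name of a $P_T$-constrained adversary. They studied it without costs and obtained backlog $O(\sqrt T+P^{1/3}T^{2/3})$. This bound is already $T^{2/3}$ when $P=1$, whereas the only lower bound we know of is $\Omega(\sqrt T+P)$. We therefore ask: \textbf{if a fixed action needs a buffer of size $P$, how large a buffer does a no-regret learner need?}

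\subsection{A Toy Example: Two Servers}

The following informal example shows that the answer can be much larger than $\sqrt T+P$. Two servers run for $n$ phases of $2L$ rounds each. In the first half of phase $j$, the $j$th coordinate of the action moves work from one server to the other at a posted exchange rate. In the second half, an outside flow moves $a\sigma_j$ units per round at the same rate, where $\sigma_j$ is a fresh random sign and $a=1/\sqrt n$. The unit vector $u=-a\sigma$ cancels the outside flow in every phase, so its backlog is $P\approx aL\approx T/n^{3/2}$.

The learner does not know $\sigma_j$ in time, so it makes an error of order $P$ in each phase. With a fixed exchange rate it could undo each error in the next phase. With a suitably drifting rate, the errors accumulate to order $P\sqrt n\approx P^{2/3}T^{1/3}$. Section~\ref{sec:lower} makes this precise.

The example also shows what an algorithm can use. View a queue length as a function of the fixed action that produced it. This function is small at $u$, but its slope reaches order $L\gg P$. A slope of size $L$ takes at least $L$ rounds to build up. During those rounds, the \emph{sum of squared queue lengths} acquires curvature of order $L^3$ in the same direction. The value of that sum at $u$ is at most $TP^2$, so it is a cheap regularizer that is strongly curved wherever the queue is steep. Balancing $L^3$ against $TP^2$ again gives $P^{2/3}T^{1/3}$.

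\subsection{Our Results}

We show that this example is essentially the worst case. We treat the standard protocol and the protocol \emph{with lookahead}, in which the learner sees the current functions before acting. We assume neither a strictly feasible point nor a null action.

\begin{theorem}[Theorem~\ref{thm:main}, simplified]\label{thm:intro}
Let the costs and the $m$ constraints be convex and $1$-Lipschitz on a compact convex subset of the unit ball of $\R^d$. Let $0<P\le T$, suppose some fixed action has backlog at most $P$, and put
\[
\Lambda=\min\Bigl\{(3P^2T)^{1/3},\ 12P\sqrt{d\log(3T/P)}\Bigr\}.
\]
There are deterministic algorithms with the following guarantees against all such actions.
\begin{itemize}
\item \textbf{Without lookahead:} regret at most $\sqrt T+1$ and backlog $O((\sqrt T+\Lambda)\log(2mT))$.
\item \textbf{With lookahead:} regret at most $1$ and backlog $O(\Lambda\log(2mT))$.
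\end{itemize}
If there are no costs, $\log(2mT)$ can be replaced by $\log(2m)$.
\end{theorem}

Thus the regret does not depend on $P$, and without lookahead the backlog remains $\widetilde O(\sqrt T)$ for all $P\le T^{1/4}$.

Section~\ref{sec:lower} proves a lower bound of $\frac1{13}\min\{P\sqrt d,P^{2/3}T^{1/3}\}$ for $1\le P\le T/2$. It holds for affine functions and randomized learners with lookahead. It needs only two constraints, or one constraint and a cost. Together with the usual $\Omega(\sqrt T)$ bounds, this determines the minimax rate up to logarithms in every dimension. For the cost-free problem with fixed $m\ge2$, it determines the dimension-free rate up to a constant.

We do not determine the exact logarithmic factor when there are costs. We do show that in high dimension, for $P$ polynomially between $T^{1/4}$ and $T$, regret $O(\sqrt T)$ forces a factor of at least $\sqrt{\log T}$ in the backlog.

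Section~\ref{sec:ext} gives three extensions. In the cost-free problem, $P$ need not be known. If the comparator also has slack $\varepsilon$ per round, a backlog of $O(1/\varepsilon+P/\sqrt\varepsilon)$ can be maintained forever for fixed $m$, and this is optimal. For strongly convex costs, the regret becomes logarithmic.

\subsection{Related Work}

\textbf{Online Convex Optimization with Constraints.}
\citet{mahdavi} studied fixed long-term constraints. For adversarial constraints, \citet{neely} obtained $O(\sqrt T)$ regret and violation under Slater's condition. \citet{sinha} removed that condition with an exponential potential, at the price of a logarithm. Recent work improves the violation in some settings \citep{balasundaram}, treats stochastic and adversarial constraints together \citep{yu}, and allows noisy constraint values \citep{aggarwal}. In the adversarial case, these regret guarantees require a comparator that is feasible in every round. Several of them bound the sum of the positive parts of the excesses. That measure is unsuitable here: for $g_t\equiv(-1)^t$, every action has backlog $1$ and a linear sum of positive parts.

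\textbf{Adversarial Queueing.}
A bound on the excess over every interval is the leaky-bucket condition of \citet{cruz}. \citet{liang} study network control when the offline optimum has a bounded peak queue, and they analyze this model by reducing it to time windows. Their controller sees the current network state and competes with a changing sequence of actions, so their rates and ours concern different benchmarks. \citet{huang} study queue stability under adversarial bandit feedback.

\textbf{Learning with Budgets.}
\citet{braverman25,braverman26} compete with finitely many experts whose cumulative spending stays near a given schedule. We use techniques from both papers, as described next.

\subsection{Comparisons with Prior Work}

The closest result is the bound $O(\sqrt T+P^{1/3}T^{2/3})$ of \citet[Section 3]{sinha}, which concerns the same cost-free problem and the same measure of violation. Our bound is polynomially smaller whenever $1\le P\le T^{1-\Omega(1)}$. For example, it replaces $T^{2/3}$ by $T^{1/2}$ at $P=1$, and $T^{5/6}$ by $T^{2/3}$ at $P=\sqrt T$. We also allow costs and prove matching lower bounds. Their algorithm is computationally lighter: it makes one projection per round, whereas ours solves a convex program.

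\citet{liakopoulos} compete with actions that are feasible on every window of $K$ rounds. They obtain regret $O(KT/V+\sqrt T)$ and total violation $O(\sqrt{VT})$ for a parameter $V$. For bounded constraints, such actions have backlog $O(K)$. Our benchmark is more permissive, since a short queue may stay nonempty for an arbitrarily long time. The toy example relies on this.

\citet{braverman26} obtain regret $O((\sqrt T+D)\sqrt{\log F})$ under a hard budget against $F$ experts that stay within $D$ of a spending schedule, and $O(D\sqrt{\log F})$ with lookahead. They assume a null action and a bounded ratio of reward to cost. We use their method of measuring regret and overspending against one common comparator, in a potential that regularization makes concave. We also use their two update rules, including the minimax step in which the learner answers a comparator by playing it. Their concavity proof needs cumulative spending to be $O(D)$-Lipschitz in the comparator. Our queues can have slope $T$, and discretizing the ball gives $\log F\approx d\log T$, which yields nothing in high dimension. The new ingredients here are the data-dependent regularizers of Section~\ref{sec:curv} and a potential that remains concave when the constraint weights are unbounded. Our lower bound uses the device, due to \citet{braverman25}, of repeating a dilemma while a price follows a martingale.

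\section{Models and Preliminaries}

\subsection{Problem Setup}

Let $\Ball$ be the Euclidean unit ball in $\R^d$, and let $\X\subseteq\Ball$ be nonempty, compact and convex. Logarithms are natural, and $z_+=\max\{z,0\}$. In round $t\in[T]$, an adaptive adversary chooses a cost $f_t$ and constraints $g_t^1,\dots,g_t^m$. All are convex and $1$-Lipschitz on $\X$. Other radii and Lipschitz constants follow by scaling. There are two protocols.
\begin{itemize}
\item \textbf{Without lookahead.} The learner chooses $x_t\in\X$ and then observes the round's functions.
\item \textbf{With lookahead.} The learner observes the round's functions and then chooses $x_t\in\X$.
\end{itemize}
The \emph{cost-free} problem is the case $f_t\equiv0$. We extend each constraint $g$ to $\R^d$ by $w\mapsto\min_{x\in\X}\{g(x)+\|w-x\|\}$, which keeps it convex and $1$-Lipschitz.

We use the minimax theorem in the following form \citep{sion}. If $F(x,w)$ is continuous on a product of nonempty compact convex sets, convex in $x$ and concave in $w$, then $\min_x\max_wF=\max_w\min_xF$.

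\subsection{Backlog and the Regret Benchmark}

The queues of the learner and of a fixed action $w$ start at zero and evolve by
\[
Y_t^i=\bigl(Y_{t-1}^i+g_t^i(x_t)\bigr)_+,\qquad
Q_t^i(w)=\bigl(Q_{t-1}^i(w)+g_t^i(w)\bigr)_+ .
\]
Unrolling gives $Q_t^i(w)=\max_{0\le s\le t}\sum_{\tau=s+1}^tg_\tau^i(w)$, where an empty sum is zero. Hence $Q_t^i$ is nonnegative, convex and $t$-Lipschitz. In the same way, the learner's backlog is
\[
\Back_t:=\max_{i\in[m],\,s\le t}Y_s^i=\max_{i\in[m]}\ \max_{\text{intervals }I\subseteq[t]}\ \sum_{s\in I}g_s^i(x_s),
\]
where the empty interval is allowed.

Fix $0<P\le T$. The actions whose backlog is at most $P$ through round $t$ form the set
\[
\X_t:=\{w\in\X:\ Q_s^i(w)\le P\text{ for all }s\le t,\ i\in[m]\}.
\]
These sets are compact and convex, and $\X=\X_0\supseteq\X_1\supseteq\cdots$. We want to bound $\Back_T$ and
\[
\Reg_t(u):=\sum_{s\le t}\bigl(f_s(x_s)-f_s(u)\bigr)
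\]
at $t=T$, for every $u\in\X_T$.

\section{A Warm-up Example}

We begin with affine equality constraints, lookahead and no costs. Here the potential is quadratic and the origin of the exponents is easy to see.

\subsection{The Linear Tracking Problem}

In round $t$ the learner sees a matrix $A_t$ of operator norm at most $1$ and a vector $b_t$, and chooses $x_t\in\Ball$. Its cumulative error is $Y_t=\sum_{s\le t}(A_sx_s-b_s)$. The error of a fixed action is $S_t(w)=\sum_{s\le t}(A_sw-b_s)$. Some unknown $u\in\Ball$ has $\|S_t(u)\|\le P$ for all $t\le T$, and the learner wants to keep $\|Y_t\|$ small.

\subsection{An Algorithm for the Linear Tracking Problem}

\textbf{Step 1. Slopes build up slowly.}
Throughout the paper, let $\Lambda_1:=(3P^2T)^{1/3}$.

\begin{lemma}\label{lem:cube}
If $z_0=0$ and $0\le z_s\le z_{s-1}+1$ for $1\le s\le t$, then
\[
z_t^2\le\Lambda_1^2\Bigl(1+\frac1{TP^2}\sum_{s\le t}z_s^2\Bigr).
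\]
\end{lemma}

\begin{proof}
Convexity of the cube on $[0,\infty)$ gives $z_s^3-z_{s-1}^3\le3z_s^2(z_s-z_{s-1})\le3z_s^2$. Summing gives $\sum_{s\le t}z_s^2\ge z_t^3/3$. The expression in parentheses is therefore at least $1+(z_t/\Lambda_1)^3\ge(z_t/\Lambda_1)^2$.
\end{proof}

\textbf{Step 2. Regularizing by past errors.}
Define
\begin{align*}
N_t(w)&=\frac12\|w\|^2+\frac1{2TP^2}\sum_{s\le t}\|S_s(w)\|^2,\\
\Phi_t(w)&=\frac12\|Y_t-S_t(w)\|^2-\Lambda_1^2N_t(w),\\
F_t(x,w)&=\frac12\|Y_{t-1}-S_{t-1}(w)+A_t(x-w)\|^2-\Lambda_1^2N_t(w).
\end{align*}
Then $\Phi_t(w)=F_t(x_t,w)$. The algorithm plays $x_t\in\arg\min_{x\in\Ball}\max_{w\in\Ball}F_t(x,w)$.

\begin{theorem}
This algorithm satisfies $\|Y_t\|\le P+\sqrt2\,\Lambda_1$ for all $t\le T$.
\end{theorem}

\begin{proof}
Fix a unit vector $h$ and let $z_s=\|\sum_{\tau\le s}A_\tau h\|$. The second derivative of $F_t(x,\cdot)$ in direction $h$ is $z_t^2-\Lambda_1^2(1+\sum_{s\le t}z_s^2/(TP^2))$, which is nonpositive by Lemma~\ref{lem:cube}. So $F_t$ is concave in $w$, and it is convex in $x$. By the minimax theorem and $N_t\ge N_{t-1}$,
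\[
\max_w\Phi_t(w)=\max_w\min_xF_t(x,w)\le\max_wF_t(w,w)\le\max_w\Phi_{t-1}(w).
\]
Hence $\Phi_t(u)\le\max_w\Phi_0(w)=0$. Since $N_t(u)\le1$, this gives $\|Y_t-S_t(u)\|\le\sqrt2\,\Lambda_1$.
\end{proof}

\section{Near-Optimal Algorithm for Learning with Bounded Backlog}

The general problem has three further difficulties. Queues are nonsmooth functions of the action. Negative regret can mask a long queue in the potential, so the penalty on queues must grow quickly. Finally, the learner may have to act before seeing the round's functions.

\subsection{Notation}

On a segment $\theta\mapsto w_0+\theta h$ with $\|h\|=1$, primes denote derivatives in $\theta$. A convex function has first and second derivatives at almost every $\theta$. The following definition lists the properties we need from a regularizer.

\begin{definition}\label{def:reg}
A \emph{$\Lambda$-regularizer} is a family of convex Lipschitz functions $N_t^i:\X_t\to[0,1]$, for $0\le t\le T$ and $i\in[m]$, such that $N_t^i$ is determined by the first $t$ rounds of constraints and
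\begin{enumerate}
\item[(R1)] $N_t^i\ge N_{t-1}^i$ on $\X_t$, for $t\ge1$;
\item[(R2)] almost everywhere on every segment in $\X_t$,
\[
(N_t^i)''\ge1\qquad\text{and}\qquad\bigl((Q_t^i)'\bigr)^2\le\Lambda^2\,(N_t^i)''.
\]
\end{enumerate}
\end{definition}

\paragraph{Potential function.}
Let
\[
\phi(z):=e^{z_+}-1-z_+,\qquad\text{so that}\qquad\phi'(z)=e^{z_+}-1.
\]
This function is convex, nondecreasing and continuously differentiable, and it vanishes for $z\le0$. Fix a $\Lambda$-regularizer, parameters $\alpha,\kappa\ge0$, and a scale
\begin{equation}\label{eq:rho}
\rho\ge8\max\{\Lambda,P\}.
\end{equation}
For $w\in\X_t$, define
\begin{align*}
B_t^i(w)&:=\frac{(1+N_t^i(w))^2}{16}+\frac tT,&
Z_t^i(w)&:=\frac{Y_t^i-Q_t^i(w)}{\rho}-B_t^i(w),\\
\Psi_t^i(w)&:=\phi(Z_t^i(w))-B_t^i(w),&
\omega_t^i(w)&:=\exp\bigl(Z_t^i(w)_+\bigr).
\end{align*}
Note that $0\le B_t^i\le5/4$. The potential and its maximum are
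\[
\Phi_t(w):=\alpha\Bigl(\Reg_t(w)-\frac\kappa2\|w\|^2\Bigr)+\sum_{i=1}^m\Psi_t^i(w),
\qquad M_t:=\max_{w\in\X_t}\Phi_t(w).
\]

The term $B_t^i$ appears both inside and outside $\phi$. Its curvature is therefore multiplied by $\phi'+1=\omega_t^i$, which dominates $\phi''$ however long the queue becomes. The function $\phi$ was used for queues that reset at zero by \citet{aggarwal}. Subtracting a small drift from the queue, here through the term $t/T$, appears in that paper and in \citet{yu}.

\subsection{Key Curvature Lemmas}\label{sec:curv}

We construct two regularizers and then show that any regularizer makes the potential concave.

\begin{lemma}[Dimension-free regularizer]\label{lem:reg1}
The functions
\[
N_t^i(w)=\frac12\|w\|^2+\frac1{2TP^2}\sum_{s\le t}Q_s^i(w)^2
\]
form a $\Lambda_1$-regularizer.
\end{lemma}

\begin{proof}
Each $Q_s^i$ is nonnegative, convex and Lipschitz, and is at most $P$ on $\X_t$. So $N_t^i$ is convex and Lipschitz on $\X_t$ with values in $[0,1]$, and (R1) holds.

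Fix a segment and drop the index $i$. Consider an interior point at which all $g_s$ and $Q_s$ with $s\le t$ have first and second derivatives. Almost every point is of this kind. If $Q_s>0$ there, then $Q_s=Q_{s-1}+g_s$ nearby, so $|Q_s'|\le|Q_{s-1}'|+1$. If $Q_s=0$, the point minimizes $Q_s$, so $Q_s'=0$. Hence $z_s=|Q_s'|$ satisfies the hypothesis of Lemma~\ref{lem:cube}. Moreover,
\[
N_t''=1+\frac1{TP^2}\sum_{s\le t}\bigl((Q_s')^2+Q_sQ_s''\bigr)\ge1+\frac1{TP^2}\sum_{s\le t}z_s^2 .
\]
Both parts of (R2) follow.
\end{proof}

The second construction uses the universal barrier of \citet{nesterov}, written as an integral in the manner of \citet{guler}. We prove the properties that we need directly.

\begin{lemma}[Finite-dimensional regularizer]\label{lem:reg2}
There is a $\Lambda_2$-regularizer with $\Lambda_2:=12P\sqrt{d\log(3T/P)}$.
\end{lemma}

\begin{proof}
Let $K_t=\{x\in2\Ball:Q_s^i(x)\le2P\text{ for all }s\le t,\ i\in[m]\}$. Since the queues are $T$-Lipschitz and $P\le T$, every $w\in\X_t$ satisfies
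\[
w+(P/T)\Ball\subseteq K_t\subseteq w+3\Ball .
\]
So the support function $H_w(y)=\max_{x\in K_t}\ip y{x-w}$ lies between $(P/T)\|y\|$ and $3\|y\|$. Define
\[
U_t(w)=\log\frac{\int_{\R^d}e^{-H_w(y)}\,dy}{\int_{\R^d}e^{-3\|y\|}\,dy},
\qquad
N_t^i(w)=\frac12\|w\|^2+\frac{U_t(w)}{2d\log(3T/P)}.
\]
Rescaling $y$ shows that $0\le U_t\le d\log(3T/P)$ on $\X_t$, so $N_t^i$ takes values in $[0,1]$. The sets $K_t$ decrease, which gives (R1).

Since $H_w(y)=H_0(y)-\ip yw$, the function $U_t$ is a log-Laplace transform. It is therefore smooth and convex on the interior of $K_t$, and Lipschitz on the compact convex subset $\X_t$. Its second derivative at $w$ in a unit direction $h$ is the variance $v^2>0$ of $\ip yh$, where $y$ has density $p\propto e^{-H_w}$.

Let $\xi$ be a subgradient of $Q_t^i$ at $w\in\X_t$, and let $\eta=\xi/(2P)$. For $x\in K_t$ we have $\ip\xi{x-w}\le Q_t^i(x)-Q_t^i(w)\le2P$, so $H_w(\eta)\le1$. Subadditivity of $H_w$ then gives
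\[
p(y+\eta)\ge p(y)/e\qquad\text{for all }y.
\]
Let $I$ be the interval of radius $2v$ around the mean of $\ip yh$. By Chebyshev's inequality, $\ip yh\in I$ with probability at least $3/4$. Hence $\ip yh\in I+\ip\eta h$ with probability at least $3/(4e)>1/4$. The two intervals must intersect, so $|\ip\eta h|\le4v$.

Wherever the derivative $(Q_t^i)'$ along the segment exists, it equals $\ip\xi h$. Thus
\[
\bigl((Q_t^i)'\bigr)^2\le64P^2v^2\le128P^2d\log(3T/P)\,(N_t^i)''\le\Lambda_2^2\,(N_t^i)''.
\]
The quadratic term gives $(N_t^i)''\ge1$.
\end{proof}

\begin{lemma}[Concavity]\label{lem:concave}
Assume \eqref{eq:rho}. For every value of $Y_t^i$ and every $\bar w\in\X_t$, the function $\Psi_t^i$ is $\frac1{16}\omega_t^i(\bar w)$-strongly concave on $\X_t$.
\end{lemma}

\begin{proof}
Restrict to a segment in $\X_t$ and drop the indices. The functions $Q$ and $B$ are convex and Lipschitz, and $Z$, $\omega$ and $\Psi$ are Lipschitz. Almost everywhere, $Z'=-Q'/\rho-B'$ and $|\omega'|\le\omega|Z'|$, and
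\[
\Psi'=(\omega-1)Z'-B'=-(\omega-1)\frac{Q'}\rho-\omega B'.
\]
The derivatives $Q'$ and $B'$ are bounded and nondecreasing. As measures, they satisfy $dQ'\ge0$ and $dB'\ge B''\,d\theta$. We apply the product rule for a Lipschitz function times a function of bounded variation. Since $\omega\ge1$, it gives
\begin{equation}\label{eq:measure}
d\Psi'=\omega'Z'\,d\theta-\frac{\omega-1}\rho\,dQ'-\omega\,dB'
\le\omega\bigl((Z')^2-B''\bigr)\,d\theta .
\end{equation}
Because $0\le N\le1$, almost everywhere
\[
|B'|=\frac{(1+N)|N'|}8\le\frac{|N'|}4,\qquad
B''=\frac{(1+N)N''+(N')^2}8\ge\frac{N''+(N')^2}8 .
\]
By (R2) and $\rho\ge8\Lambda$,
\[
(Z')^2\le\frac{2(Q')^2}{\rho^2}+2(B')^2\le\frac{N''}{32}+\frac{(N')^2}8 .
\]
Therefore $(Z')^2-B''\le-\frac3{32}N''\le-\frac3{32}$.

On $\X_t$, the function $Z$ varies by at most $P/\rho+3/16\le5/16$. So $\omega\ge e^{-5/16}\omega(\bar w)\ge\frac23\omega(\bar w)$ throughout $\X_t$. Substituting into \eqref{eq:measure} gives $d\Psi'\le-\frac1{16}\omega(\bar w)\,d\theta$, as required.
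\end{proof}

\subsection{Core Algorithms}

Both algorithms rely on the same bound for the effect of one round.

\begin{lemma}\label{lem:step}
Let $x_t\in\X$ be arbitrary, let $w\in\X_t$, and put $r=\|x_t-w\|$. Then
\[
\Psi_t^i(w)-\Psi_{t-1}^i(w)\le e^{r/\rho}\,\omega_{t-1}^i(w)\Bigl(\frac r\rho-\frac1T\Bigr)_+ .
\]
\end{lemma}

\begin{proof}
Drop $i$ and $w$, and let $y_t=(Y_t-Q_t)/\rho$. If $Y_t=0$, then $y_t\le0$. Otherwise $Y_t=Y_{t-1}+g_t(x_t)$, while $Q_t\ge Q_{t-1}+g_t(w)$. In both cases $y_t\le(y_{t-1}+r/\rho)_+$. By (R1), $B_t\ge B_{t-1}+1/T$.

Let $\Delta=r/\rho-1/T$. The function $\phi$ is nondecreasing, and $\phi(y_+-b)=\phi(y-b)$ whenever $b\ge0$. Hence $\phi(Z_t)\le\phi(Z_{t-1}+\Delta)$. Using $B_t\ge B_{t-1}$ and $0\le\phi'(z)\le e^{z_+}$, we get
\[
\Psi_t-\Psi_{t-1}\le\phi(Z_{t-1}+\Delta)-\phi(Z_{t-1})\le\Delta_+\,e^{\Delta_+}\,\omega_{t-1}.\qedhere
\]
\end{proof}

\paragraph{With lookahead.}
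The learner knows $\X_t$ and the functions $Q_t^i$ and $N_t^i$ before it acts. Let $F_t(x,w)$ be the value that $\Phi_t(w)$ would take if it played $x_t=x$.

\begin{algo}[With lookahead]\label{alg:look}
Set $\rho=8\max\{\Lambda,P\}$ and $\kappa=0$. In round $t$, observe the functions and play
\[
x_t\in\arg\min_{x\in\X}\max_{w\in\X_t}F_t(x,w).
\]
If $\X_t$ is empty, play any action.
\end{algo}

\begin{lemma}\label{lem:look}
If $\X_t\ne\emptyset$, Algorithm~\ref{alg:look} satisfies $M_t\le M_{t-1}$.
\end{lemma}

\begin{proof}
The function $F_t$ is continuous. It is convex in $x$, because $f_t(x)$ and $(Y_{t-1}^i+g_t^i(x))_+$ are convex and $\phi$ is convex and nondecreasing. It is concave in $w$ by Lemma~\ref{lem:concave}. Lemma~\ref{lem:step} with $r=0$ gives $F_t(w,w)\le\Phi_{t-1}(w)$. By the minimax theorem and $\X_t\subseteq\X_{t-1}$,
\[
M_t=\max_{w\in\X_t}\min_{x\in\X}F_t(x,w)\le\max_{w\in\X_t}F_t(w,w)\le M_{t-1}.\qedhere
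\]
\end{proof}

\paragraph{Without lookahead.}
The learner now plays the maximizer of the previous potential. Each constraint's own curvature pays for the error in that constraint.

\begin{algo}[Without lookahead]\label{alg:std}
Set $\rho=8\max\{\Lambda,P,\sqrt T\}$ and $\kappa=\sqrt T$. In round $t$, play
\[
x_t\in\arg\max_{w\in\X_{t-1}}\Phi_{t-1}(w),
\]
and then observe the functions. If $\X_{t-1}$ is empty, play any action.
\end{algo}

\begin{lemma}\label{lem:std}
If $\X_t\ne\emptyset$, Algorithm~\ref{alg:std} satisfies $M_t\le M_{t-1}+\alpha/(2\kappa)$.
\end{lemma}

\begin{proof}
Fix $w\in\X_t$. Let $r=\|x_t-w\|\le2$ and $\omega_i=\omega_{t-1}^i(w)$. By Lemma~\ref{lem:concave} with $\bar w=w$, the function $\Phi_{t-1}$ is $(\alpha\kappa+\frac1{16}\sum_i\omega_i)$-strongly concave on $\X_{t-1}$. Since $x_t$ maximizes it,
\[
\Phi_{t-1}(w)\le M_{t-1}-\frac{\alpha\kappa r^2}2-\frac{r^2}{32}\sum_i\omega_i .
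\]
We have $e^{r/\rho}\le2$ and $\rho^2\ge64T$. Also $(s-1/T)_+\le Ts^2/4$ for every real $s$. So Lemma~\ref{lem:step} gives
\[
\Phi_t(w)-\Phi_{t-1}(w)\le\alpha r+\frac{Tr^2}{2\rho^2}\sum_i\omega_i\le\alpha r+\frac{r^2}{32}\sum_i\omega_i .
\]
Adding the two inequalities yields $\Phi_t(w)\le M_{t-1}+\alpha(r-\kappa r^2/2)\le M_{t-1}+\alpha/(2\kappa)$.
\end{proof}

\subsection{Completing the Analysis}

Since $P\le T$, both $\Lambda_1$ and $\Lambda_2$ are at least $P$. For either regularizer, the scale is thus $\rho=8\Lambda$ with lookahead and $\rho=8\max\{\Lambda,\sqrt T\}$ without it.

\begin{theorem}[Main guarantee]\label{thm:main}
Run Algorithm~\ref{alg:look} or Algorithm~\ref{alg:std} with the regularizer of Lemma~\ref{lem:reg1} or Lemma~\ref{lem:reg2}. Let $t\le T$ be such that $\X_t\ne\emptyset$.
\begin{enumerate}
\item[(a)] If $\alpha=2m$, then $\Reg_t(u)\le\kappa+1$ for every $u\in\X_t$, and $\Back_t\le\rho\log(68mT)$.
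\item[(b)] If $\alpha=0$, then $\Back_t\le\rho\log(18m)$.
\end{enumerate}
Here $\kappa=0$ with lookahead and $\kappa=\sqrt T$ without it.
\end{theorem}

\begin{proof}
At time $0$ every $Z_0^i$ is negative, so $M_0\le0$. Lemmas~\ref{lem:look} and~\ref{lem:std} give $M_s\le\alpha\kappa/2$ for all $s\le t$, in both protocols. Fix $u\in\X_t$ and $s\le t$. Evaluating $\Phi_s$ at $u$ and using $B_s^i\le5/4$ gives
\begin{equation}\label{eq:master}
\alpha\Reg_s(u)+\sum_{i=1}^m\phi(Z_s^i(u))\le\alpha\kappa+\frac{5m}4 .
\end{equation}
Since $\phi\ge0$, the choice $\alpha=2m$ gives $\Reg_s(u)\le\kappa+5/8$.

For the backlog, note that $Y_s^i/\rho=Z_s^i(u)+Q_s^i(u)/\rho+B_s^i(u)\le Z_s^i(u)+11/8$. We have $e^{11/8}<4$, and $e^z\le2\phi(z)+2$ for all real $z$. Hence
\begin{equation}\label{eq:queue}
\exp(Y_s^i/\rho)\le8\,\phi(Z_s^i(u))+8 .
\end{equation}
If $\alpha=0$, then \eqref{eq:master} bounds the right side by $10m+8\le18m$. If $\alpha=2m$, we use $\Reg_s(u)\ge-2T$ and $\kappa\le T$ in \eqref{eq:master} to get $\phi(Z_s^i(u))\le6mT+5m/4$. The right side of \eqref{eq:queue} is then at most $68mT$.
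\end{proof}

Using the regularizer with the smaller $\Lambda$ proves Theorem~\ref{thm:intro}.

\paragraph{First-order feedback.}
Algorithm~\ref{alg:std} needs only the value and a subgradient of norm at most $1$ of each function at $x_t$. Indeed, replace each function by its tangent at $x_t$. This leaves the learner's queues unchanged, can only enlarge $\X_t$, and can only increase the regret. So the guarantees for the tangents imply those for the original functions.

\section{Extensions}\label{sec:ext}

All three extensions use Algorithm~\ref{alg:std} with the dimension-free regularizer. For this choice,
\begin{equation}\label{eq:rho12}
\rho\le12\max\{\sqrt T,\ P^{2/3}T^{1/3}\}.
\end{equation}

\subsection{Extension 1: Unknown Backlog}

When there are costs, $P$ specifies the benchmark. In the cost-free problem, the learner should instead adapt to the best backlog in hindsight, $P^*:=\min_{u\in\X}\max_{i,t}Q_t^i(u)$. It can do so because it observes when a guess for $P$ has failed.

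\begin{theorem}\label{thm:unknown}
Suppose $g_t^i\le1$ on $\X$ for all $i$ and $t$. There is an algorithm without lookahead that does not know $P^*$ and satisfies
\[
\Back_T\le70\max\{\sqrt T,\ (P^*)^{2/3}T^{1/3}\}\log(18m).
\]
\end{theorem}

\begin{proof}
In epoch $k=0,1,\dots$, run a fresh copy of the algorithm with $\alpha=0$, horizon $T$ and $P_k=\min\{T,8^kT^{1/4}\}$. End the epoch after the round in which that copy's comparator set becomes empty.

Consider an interval inside epoch $k$. The last round of the epoch contributes at most $1$ to its total excess. By Theorem~\ref{thm:main}(b) and \eqref{eq:rho12}, the other rounds contribute at most $12\cdot4^k\sqrt T\log(18m)$. If $K$ is the last epoch, summing over epochs gives
\[
\Back_T\le\tfrac43\cdot13\cdot4^K\sqrt T\log(18m).
\]
An epoch with $P_k\ge P^*$ never ends, and $P^*\le T$. So either $K=0$ or $8^{K-1}T^{1/4}<P^*$. In the second case, $4^K\sqrt T=(8^KT^{1/4})^{2/3}T^{1/3}\le4(P^*)^{2/3}T^{1/3}$.
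\end{proof}

\subsection{Extension 2: Bounded Queues over an Infinite Horizon}

If the comparator has some spare capacity, the learner's queues can be kept bounded forever.

\begin{theorem}\label{thm:slack}
Let $P>0$ and $0<\varepsilon\le1$ be known. Suppose some $u\in\X$ satisfies
\begin{equation}\label{eq:slack}
\sum_{t\in I}g_t^i(u)\le P-\varepsilon|I|\qquad\text{for every finite interval $I$ and every $i$}.
\end{equation}
There is an algorithm without lookahead such that
\[
\sup_t\Back_t=O\Bigl(\frac{\log^2(2m)}\varepsilon+\frac{P\log^{3/2}(2m)}{\sqrt\varepsilon}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $c=12\log(18m)$ and $L=\lceil\max\{(c/\varepsilon)^2,\,P(c/\varepsilon)^{3/2}\}\rceil$, so that $L\ge P$. Split time into blocks of $L$ rounds. On each block, run a fresh copy with $\alpha=0$ and horizon $L$ on the constraints $g_t^i+\varepsilon$. The action $u$ has backlog at most $P$ for these constraints. So every interval $I$ inside a block satisfies
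\[
\sum_{t\in I}\bigl(g_t^i(x_t)+\varepsilon\bigr)\le c\max\{\sqrt L,\ P^{2/3}L^{1/3}\}\le\varepsilon L .
\]
A whole block therefore has nonpositive total excess, and a partial block has total excess at most $\varepsilon L$. Every interval consists of whole blocks and at most two partial ones, so $\Back_t\le2\varepsilon L$.
\end{proof}

\subsection{Extension 3: Strongly Convex Costs}

\begin{theorem}
Suppose every $f_t$ is $\mu$-strongly convex on $\X$, where $0<\mu\le1$, and $\X_T\ne\emptyset$. With $\alpha=2m$ and $\kappa=\mu$, Algorithm~\ref{alg:std} satisfies
\[
\max_{u\in\X_T}\Reg_T(u)\le\frac{1+\log T}{2\mu}+2,\qquad\Back_T\le\rho\log(90mT).
\]
\end{theorem}

\begin{proof}
The first term of $\Phi_{t-1}$ is now $\alpha\mu t$-strongly concave. The proof of Lemma~\ref{lem:std} gives
\[
M_t-M_{t-1}\le\alpha\max_{0\le r\le2}\Bigl(r-\frac{\mu tr^2}2\Bigr)\le\alpha\min\Bigl\{2,\frac1{2\mu t}\Bigr\}.
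\]
For $u\in\X_T$ we have $\alpha\Reg_t(u)+\sum_i\phi(Z_t^i(u))\le M_t+\alpha/2+5m/4$. The regret bound follows from $M_T\le\alpha(1+\log T)/(2\mu)$. Using $M_t\le2\alpha T$ and $\Reg_t(u)\ge-2T$ instead gives $\phi(Z_t^i(u))\le8mT+9m/4$. Now apply \eqref{eq:queue}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $\X=\Ball$, every function is affine with values in $[-1,1]$, and the whole sequence is fixed before play. The learner may be randomized, and it may know $P$ and $T$. We write $x(j)$ for the $j$th coordinate of $x$.

\begin{theorem}\label{thm:lower}
Let $1\le P\le T/2$ and $\Gamma=\frac1{13}\min\{P\sqrt d,\,P^{2/3}T^{1/3}\}$. The following hold for every learner, even with lookahead.
\begin{enumerate}
\item[(a)] There is a cost-free instance with $m=2$ and $\X_T\ne\emptyset$ on which $\E\Back_T\ge\Gamma$.
\item[(b)] There is an instance with $m=1$ and some $u\in\X_T$ such that $\max\{\E\Reg_T(u),\E\Back_T\}\ge\Gamma$.
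\end{enumerate}
\end{theorem}

We formalize the two-server example. The final loads are weighted by a function of all the signs. The exchange rate in each phase is set by the current expectation of this weight. Under these weights, the learner's transfers are worth zero in expectation, while the outside flow is harmful.

\begin{proof}
\textbf{The construction.}
Let
\[
n=\min\bigl\{d,\lfloor(T/2P)^{2/3}\rfloor\bigr\},\qquad L=\lfloor T/2n\rfloor,\qquad a=P/(2L).
\]
Then $1\le n\le T/2$ and $L\ge T/(4n)$, so $a\sqrt n\le2Pn^{3/2}/T\le1$.

Let $\sigma$ be uniform on $\{\pm1\}^n$. Fix a function $W:\{\pm1\}^n\to[0,1]$ and let $p_j=\E[W\mid\sigma_1,\dots,\sigma_j]$. There are $n$ phases of $2L$ rounds, and all functions are zero in any remaining rounds. In phase $j$, put
\[
g_t^1=(1-p_{j-1})\,\ell_t,\qquad g_t^2=-p_{j-1}\,\ell_t,\qquad
\ell_t(x)=\begin{cases}x(j)&\text{in the first $L$ rounds},\\ a\sigma_j&\text{in the last $L$ rounds}.\end{cases}
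\]
Let $u=(-a\sigma,0,\dots,0)\in\Ball$. The partial sums of $g_t^i(u)$ lie in $[-P/2,P/2]$ and vanish at the end of each phase. Hence $u\in\X_T$ and $\sum_tg_t^i(u)=0$.

\textbf{An identity for every learner.}
Let $G^i(\sigma)$ be the expectation of $\sum_tg_t^i(x_t)$ over the learner's randomness. Let $X_j$ be the same expectation for the sum of $x_t(j)$ over the first half of phase $j$. Even with lookahead, $X_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. In phase $j$ we have $Wg_t^1+(1-W)g_t^2=(W-p_{j-1})\ell_t$. Therefore
\begin{equation}\label{eq:identity}
\E\bigl[WG^1+(1-W)G^2\bigr]
=\sum_{j=1}^n\E\Bigl[(W-p_{j-1})\Bigl(X_j+\frac P2\sigma_j\Bigr)\Bigr]
=\frac P2\,\E\Bigl[W\sum_{j=1}^n\sigma_j\Bigr].
\end{equation}
The last step uses $\E[W-p_{j-1}\mid\sigma_1,\dots,\sigma_{j-1}]=0$ and $\E[p_{j-1}\sigma_j]=0$.

\textbf{Choosing the weight.}
If $\Sigma$ is a sum of $\nu$ independent uniform signs, H\"older's inequality gives
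\begin{equation}\label{eq:signs}
\E|\Sigma|\ge\frac{(\E\Sigma^2)^{3/2}}{(\E\Sigma^4)^{1/2}}\ge\sqrt{\nu/3}.
\end{equation}
Take $W=\mathbf 1\{\sum_j\sigma_j>0\}$. The right side of \eqref{eq:identity} is then at least $P\sqrt n/(4\sqrt3)$. This is at least $\Gamma$, because $\sqrt n\ge2^{-5/6}\min\{\sqrt d,(T/P)^{1/3}\}$. So some $\sigma$ has $\max\{G^1(\sigma),G^2(\sigma)\}\ge\Gamma$, which proves (a).

For (b), present $g_t^1$ as the constraint and $g_t^2$ as the cost. Then $G^1\le\E\Back_T$ and $G^2=\E\Reg_T(u)$, and the same argument applies.
\end{proof}

A different weight shows that, when the regret must be small, the logarithm in Theorem~\ref{thm:main}(a) cannot be removed entirely.

\begin{theorem}\label{thm:log}
Fix $c>0$, and let $d\ge T$ and $T^{1/4+c}\le P\le T^{1-c}$. Suppose a learner has expected regret at most $R$ and expected backlog at most $V$ on every instance with $m=1$ and $\X_T\ne\emptyset$. If $0\le R=O(\sqrt T)$, then $V=\Omega(P^{2/3}T^{1/3}\sqrt{\log T})$ as $T\to\infty$.
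\end{theorem}

\begin{proof}
Use the instance of Theorem~\ref{thm:lower}(b) with the following weight. For $1\le k\le n$, let $\Sigma_1,\dots,\Sigma_k$ be the sums of $k$ disjoint groups of $\lfloor n/k\rfloor$ signs. Put $W=\prod_{l=1}^k\frac12(1+\operatorname{sgn}\Sigma_l)$, where $\operatorname{sgn}0=0$. By independence and \eqref{eq:signs},
\[
\E W=2^{-k},\qquad\E\Bigl[W\sum_j\sigma_j\Bigr]=2^{-k}k\,\E|\Sigma_1|\ge2^{-k}\sqrt{nk/6}.
\]
The left side of \eqref{eq:identity} is at most $2^{-k}V+R$. Hence $V+2^kR\ge P\sqrt{nk}/5$. Take $k=\lfloor(c/2)\log_2T\rfloor$, which lies in $[1,n]$ for large $T$. Then $2^kR=O(T^{1/2+c/2})$. This is negligible next to $P\sqrt n=\Theta(P^{2/3}T^{1/3})=\Omega(T^{1/2+2c/3})$.
\end{proof}

Combining Theorem~\ref{thm:lower} with the standard $\sqrt T$ constructions gives the minimax rates.

\begin{corollary}\label{cor:rates}
Let $1\le P\le T/2$, and let $\widetilde\Theta$ hide factors polylogarithmic in $m$ and $T$.
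\begin{enumerate}
\item[(a)] For all $d,m\ge1$, the minimax value of the larger of expected regret and expected backlog is $\widetilde\Theta(\sqrt T+\min\{P\sqrt d,P^{2/3}T^{1/3}\})$ without lookahead, and $\widetilde\Theta(\min\{P\sqrt d,P^{2/3}T^{1/3}\})$ with it.
\item[(b)] For fixed $m\ge2$ and $d\ge T$, the minimax backlog in the cost-free problem is $\Theta(\sqrt T+P^{2/3}T^{1/3})$ without lookahead, and $\Theta(P^{2/3}T^{1/3})$ with it.
\item[(c)] For fixed $m\ge2$, sufficiently small $\varepsilon$, and $d$ sufficiently large in terms of $P$ and $\varepsilon$, the minimax infinite-horizon backlog under \eqref{eq:slack} without lookahead is $\Theta(1/\varepsilon+P/\sqrt\varepsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:slack}. Theorem~\ref{thm:lower}, padded with zero constraints, gives the terms in (a) and (b) that involve $P$.

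For the $\sqrt T$ terms, let $\sigma_1,\dots,\sigma_T$ be independent uniform signs, and consider a learner without lookahead. With zero constraints and $f_t(x)=\sigma_tx(1)$, its expected regret is $\E|\sum_t\sigma_t|\ge\sqrt{T/3}$. This completes (a). For (b), take $g_t(x)=\frac12(T^{-1/2}-\sigma_tx(t))$. The action $\sigma/\sqrt T$ has zero backlog, while the learner's expected total excess is $\sqrt T/2$.

For (c), subtract $\varepsilon$ from the constraints of either cost-free construction, and continue with $g_t^i\equiv-\varepsilon$ after round $T$. Then \eqref{eq:slack} holds, and the learner's total excess through round $T$ falls by $\varepsilon T$. In the construction just given, $T=\lfloor(4\varepsilon)^{-2}\rfloor$ leaves at least $\sqrt T/4=\Omega(1/\varepsilon)$. In that of Theorem~\ref{thm:lower}(a), $T=\lfloor P(26\varepsilon)^{-3/2}\rfloor$ leaves at least $P^{2/3}T^{1/3}/26=\Omega(P/\sqrt\varepsilon)$.
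\end{proof}

Part (b) needs two constraints. With one constraint and no costs, online gradient descent on the functions $g_t$ with step size $2/\sqrt T$ has regret at most $2\sqrt T$ on every interval. Its backlog is therefore at most $P+2\sqrt T$.

\appendix

\section{Summary of Dimension-Free Guarantees}

The table assumes that $m\ge2$ is fixed and $1\le P\le T/2$. Entries written with $\Theta$ have matching lower bounds in high dimension, by Corollary~\ref{cor:rates}.

\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Regret & Backlog\\
\midrule
Cost-free, earlier bound \citep{sinha} & n/a & $O(\sqrt T+P^{1/3}T^{2/3})$\\
\midrule
Cost-free, $P$ known or unknown & n/a & $\Theta(\sqrt T+P^{2/3}T^{1/3})$\\
Cost-free, with lookahead & n/a & $\Theta(P^{2/3}T^{1/3})$\\
Cost-free, slack $\varepsilon$, infinite horizon & n/a & $\Theta(1/\varepsilon+P/\sqrt\varepsilon)$\\
Convex costs & $\sqrt T+1$ & $O((\sqrt T+P^{2/3}T^{1/3})\log T)$\\
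Convex costs, with lookahead & $1$ & $O(P^{2/3}T^{1/3}\log T)$\\
$\mu$-strongly convex costs & $O(\mu^{-1}\log T)$ & $O((\sqrt T+P^{2/3}T^{1/3})\log T)$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
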